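# How Much of the Flow Must a Parallelizable Sequence Model Track? A Fibonacci Law for Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack of $k$ abelian state-space layers can simulate nilpotent dynamics of any class below $2^k$. The known construction replaces the state of the target by its entire flow, which can be far larger. We determine how much of this enlargement is necessary. For targets of dimension $N$ and class $c$, the optimal worst-case width at depth $k$ is $\Theta(N^r)$, where $r$ is the least integer for which $c$ lies below the $k$-th term of an $r$-step Fibonacci-type sequence. The attainable class thus grows linearly with depth at linear width, by the golden ratio per layer at quadratic width, and by the tribonacci constant at cubic width. Doubling at every layer costs width $\Theta(N^k)$. The lower bound allows diagonal gating and arbitrary smooth maps between layers. The same sequences give the exact order to which abelian stacks approximate general nonlinear recurrences. For triangular linear targets, we find the optimal width exactly.

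## 1 Introduction

Structured state-space models (SSMs) such as Mamba [2] evaluate each layer by a parallel scan. Depth is the number of scans that must run in succession, and width is the number of state coordinates they carry.

Heo et al. [1] explained the role of depth through Lie theory. They showed that a system whose Lie algebra has derived length $k$ is simulated by $k$ abelian layers. It follows that $\lfloor\log_2c\rfloor+1$ layers suffice for nilpotent dynamics of class $c$, and that $k$ layers approximate a general SSM to order $2^k$. Their construction starts with a *lift*: the model follows the evolution operator, although the task asks for only one trajectory.

The lift can be expensive. When the target is itself a deep SSM, with $N$ state coordinates and class $c$, its Lie algebra can have dimension of order $N^c$. We therefore ask: *how much of the flow must a model track in order to be shallow?*

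The answer is a Taylor polynomial of the flow. Tracking derivatives of order below $r$ takes about $N^r$ coordinates, and it lets the attainable class grow by an $r$-step Fibonacci recursion. In the worst case, no model of width $o(N^{r+1})$ reaches even one class further. At the depth used in [1], this lowers the width from order $N^c$ to at most order $N^{\lfloor\log_2c\rfloor+1}$. It also shows that base $2$ in the logarithmic depth bound is out of reach at any fixed polynomial width.

## 2 Mathematical Preliminaries

### 2.1 Targets and their Lie algebras

A *target* of dimension $N$ is a system

$$\dot h=G_x(h)=\sum_{u=1}^p x_uG_u(h),\qquad h(0)=h^\circ\in\mathbb R^N,$$

with smooth vector fields $G_u$ and a piecewise-constant input $x$. A drift is an input held at $1$. We write

$$\mathfrak g=\mathrm{Lie}(G_1,\dots,G_p),\qquad \mathfrak s=\{X\in\mathfrak g:X(h^\circ)=0\}.$$

Let $\gamma_d$ be the span of the brackets of at least $d$ generators, so that $[\gamma_d,\gamma_e]\subseteq\gamma_{d+e}$. The target is *nilpotent of class at most $c$* if the $G_u$ are complete and $\gamma_{c+1}=0$.

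**Graded targets.** Suppose that $h^\circ=0$ and that the coordinates carry positive integer weights. The target is *graded* if the $i$-th component of every $G_u$ is a weighted-homogeneous polynomial of weight $\mathrm{wt}(i)-1$. Each coordinate is then driven by lighter ones, so the fields are complete.

In a bracket of $d$ generators, the $i$-th component has weight $\mathrm{wt}(i)-d$. Hence the class is at most the largest weight, and the value of such a bracket at $0$ is supported on the coordinates of weight $d$.

### 2.2 Deep structure

**Definition 2.1 (Deep SSM, after [1]).** A $k$-layer SSM is an initialized system

$$\dot z_\ell=\mathbf A_\ell(z_{<\ell},x)\,z_\ell+\mathbf b_\ell(z_{<\ell},x),\qquad z_\ell\in\mathbb R^{w_\ell},\quad \ell=1,\dots,k,$$

with smooth coefficients and a smooth output map $\varphi(z_1,\dots,z_k)$. Its *width* is $W=\sum_\ell w_\ell$. Layer $\ell$ is:

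- *abelian* if all its affine vector fields $z\mapsto\mathbf A_\ell z+\mathbf b_\ell$ commute;
- *diagonal* if all values of $\mathbf A_\ell$ are diagonal in one complex basis;
- *restricted* if all values of $\mathbf A_\ell$ commute.

An *integrator* layer has $\mathbf A_\ell=0$ and belongs to all three classes. Every graded target is a stack of integrators.

### 2.3 Simulation and approximation order

A model *simulates* a target if $\varphi(z(t))=h(t)$ for every input and time. It has *order* $\omega$ if $\varphi(z(t))-h(t)=O(t^\omega)$ as $t\to0$, uniformly over inputs with any given bound.

### 2.4 Generalized Fibonacci numbers

For $r\ge1$, set $a^{(r)}_\ell=0$ when $\ell<0$, and

$$a^{(r)}_\ell=1+a^{(r)}_{\ell-1}+\dots+a^{(r)}_{\ell-r}\qquad(\ell\ge0).\tag{1}$$

These numbers are nondecreasing in $\ell$ and $r$. We have $a_k^{(1)}=k+1$ and $a_k^{(r)}=2^k$ for $r\ge k$. Also $a_k^{(k-1)}=2^k-1$ for $k\ge2$.

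For $r\ge2$, adding $1/(r-1)$ to each term makes (1) homogeneous. Thus $a_k^{(r)}=\Theta_r(\rho_r^k)$, where $\rho_r\in(1,2)$ solves $\rho^r=\rho^{r-1}+\dots+1$.

**Table 1.** The thresholds $a_k^{(r)}$.

| Width | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | Growth per layer |
|---|---|---|---|---|---|---|---|---|---|
| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $+1$ |
| $N^2$ | 2 | 4 | 7 | 12 | 20 | 33 | 54 | 88 | $\times1.618$ |
| $N^3$ | 2 | 4 | 8 | 15 | 28 | 52 | 96 | 177 | $\times1.839$ |
| $N^4$ | 2 | 4 | 8 | 16 | 31 | 60 | 116 | 224 | $\times1.928$ |
| $N^k$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | $\times2$ |

## 3 Theory

We first turn the choice of a model into a problem about subspaces of $\mathfrak g$. We then solve that problem for exact simulation, for approximation, and for linear targets. All proofs are in Appendix A.

### 3.1 Width as a codimension

**Definition 3.1 (Chain).** A *$k$-chain* is a sequence of subspaces

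$$\mathfrak g=K_0\supseteq K_1\supseteq\dots\supseteq K_k,\qquad [K_{\ell-1},K_{\ell-1}]\subseteq K_\ell,\qquad K_k\subseteq\mathfrak s.$$

Its *cost* is $\dim\mathfrak g/K_k$.

**Proposition 3.2.** For a nilpotent target, the least width of a $k$-layer simulation whose layers are each abelian or diagonal equals the least cost of a $k$-chain. When this number is finite, integrator layers attain it.

The full lift corresponds to the derived series, which ends at $0$ and costs $\dim\mathfrak g$. Cheaper chains are possible because the $K_\ell$ need not be ideals of $\mathfrak g$.

### 3.2 Exact simulation

**Theorem 3.3 (Partial lift).** If $c<a_k^{(r)}$, every nilpotent target of dimension $N$ and class at most $c$ is simulated by $k$ integrator layers of width at most $N+N^2+\dots+N^r$.

This bound does not depend on the number of inputs.

For the converse, let $\mathbf P_{k,r,m}$ be the following stack of $k+1$ layers $h_0,\dots,h_k\in\mathbb R^m$, initialized at zero:

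$$\dot h_\ell=x_\ell(h_{\ell-1},\dots,h_{\ell-q}),\qquad q=\min(r,\ell).\tag{2}$$

Here the input $x_\ell$ is a $q$-linear map with values in $\mathbb R^m$. Giving $h_\ell$ weight $a_\ell^{(r)}$ makes this target graded, so its class is at most $a_k^{(r)}$.

**Theorem 3.4 (Cost of removing one layer).** Any simulation of $\mathbf P_{k,r,m}$ by $k$ abelian or diagonal layers has width at least

$$m^{r+1}+(k+1)m.$$

If $r\ge k$, no such simulation exists.

Let $W(N,k,c)$ be the least width that suffices, with $k$ abelian or diagonal layers, for every nilpotent target of dimension $N$ and class at most $c$. The two theorems determine its exponent for every depth and class.

**Corollary 3.5 (Depth–width law).** Let $k,c\ge1$ and $N\ge k+1$. If $c\ge2^k$, then $W(N,k,c)=\infty$. Otherwise, let $r$ be the least positive integer with $c<a_k^{(r)}$. Then

$$\Big\lfloor\frac N{k+1}\Big\rfloor^{r}\ \le\ W(N,k,c)\ \le\ N+N^2+\dots+N^r.$$

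In particular, as $N\to\infty$, the optimal depth at width $O(N^r)$ is $c$ for $r=1$, and $\log_{\rho_r}c+O_r(1)$ for $r\ge2$.

The target (2) has about $m^{r+1}$ inputs per layer, but the obstruction does not depend on having so many. Define $\mathbf Q_{k,r,m}$, initialized at zero, by

$$\dot y_{\ell,j}=y_{\ell,j-1}\langle x_{\ell,j},h_{\ell-j}\rangle\quad(1\le j\le q),\qquad \dot h_\ell=y_{\ell,q}\,x_{\ell,0}.$$

Here $q=\min(r,\ell)$, the $y_{\ell,j}$ are scalars, $y_{\ell,0}$ denotes the constant $1$, and $x_{\ell,j}\in\mathbb R^m$. For fixed $k$ and $r$, this system has $O(m)$ states, inputs and terms. Each term is at most quadratic in the state.

**Corollary 3.6.** The target $\mathbf Q_{k,r,m}$ has class at most $(r+1)a_k^{(r)}$. Every simulation of it by $k$ abelian or diagonal layers has width at least $m^{r+1}$.

Thus, for $r\ge2$, targets with linearly many terms already require depth $\log_{\rho_r}c-O_r(1)$ at width $o(N^{r+1})$.

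### 3.3 Approximation

We now allow arbitrary smooth targets, including continuous-time nonlinear recurrent networks.

**Theorem 3.7.** Fix $k,r\ge1$.

1. Every target of dimension $N$ has an abelian $k$-layer approximation of order $a_k^{(r)}$ and width $O_{k,r}(N^r)$.
2. Every abelian $k$-layer approximation of $\mathbf P_{k,r,m}$ of order $a_k^{(r)}+1$ has width at least $m^{r+1}$. If $r\ge k$, none exists.

Table 1 therefore lists the best order that abelian layers can guarantee at each width. Guaranteeing order $2^k$ takes width $\Theta_k(N^k)$.

**Corollary 3.8.** At width $O(N^r)$, the order that $k$ layers can guarantee for all targets is at most $a_{2k}^{(r)}$ for diagonal layers, and at most $a_{2k}^{(2r)}$ for restricted layers.

A restricted layer can account for two steps of the derived series [1, Prop. 3.3], which suggests a factor of $4$ per layer. At any fixed polynomial width, the factor is strictly smaller.

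### 3.4 Linear targets

An affine flow has no derivatives beyond the first, so quadratic width already holds all of it. The remaining tradeoff lies between linear and quadratic width. Consider the general strictly triangular SSM

$$\mathbf U_n:\qquad \dot h_i=x_{i0}+\sum_{1\le j<i}x_{ij}h_j,\qquad h_i(0)=0,\quad 1\le i\le n.$$

**Theorem 3.9.** The least width of a simulation of $\mathbf U_n$ by $k$ abelian or diagonal layers is exactly

$$\min\Big\{\sum_{\ell=1}^k\frac{n_\ell(n_\ell+1)}2\ :\ n_\ell\in\mathbb Z,\quad 0\le n_\ell\le2^{\ell-1},\quad \sum_\ell n_\ell=n\Big\},$$

where the minimum of the empty set is $\infty$.

By Cauchy–Schwarz, depth times width is at least $n^2/2$. This is asymptotically tight for $\log n\ll k\ll n$, as one sees by spreading $n$ evenly over all but the first $\lceil\log_2n\rceil$ layers.

**Remark 3.10.** Heo et al. conjecture that some SSM of derived length $k+1$ has no restricted $k$-layer simulation [1, Rem. 3.9]. The system $\mathbf U_{2^k}$ has derived length $k+1$, so Theorem 3.9 proves this statement for diagonal layers, at any width and with any smooth output map. The argument needs diagonalizability, since $\mathbf U_2$ is itself one restricted layer.

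## 4 Examples

**Three layers into two.** The target $\mathbf P_{2,1,m}$ reads

$$\dot h_0=x_0,\qquad \dot h_1=x_1h_0,\qquad \dot h_2=x_2h_1.$$

Let the first layer compute $h_0$ and the matrix $J=\int x_2$. Let the second compute $h_1$ and $v=\int Jx_1h_0$. Integration by parts gives $h_2=Jh_1-v$. The width is $m^2+3m$, which is exactly optimal by Theorem 3.4.

**The value of one extra layer.** For class $c=1023$, Corollary 3.5 gives the following widths, up to factors independent of $N$.

| Depth | $\le9$ | $10$ | $11$–$13$ | $14$–$1022$ | $\ge1023$ |
|---|---|---|---|---|---|
| Optimal width | $\infty$ | $N^{10}$ | $N^3$ | $N^2$ | $N$ |

The sharp drop after the minimal depth is general. Equation (1) gives $a_{\ell+1}^{(r)}=2a_\ell^{(r)}-a_{\ell-r}^{(r)}$ for $\ell\ge0$. Hence $2^{-\ell}a_\ell^{(r)}$ is nonincreasing for $\ell\ge0$, and for $k\ge r$,

$$1-(k-r)2^{-r-1}\ \le\ 2^{-k}a_k^{(r)}\ \le\ (1-2^{-r-1})^{k-r}.$$

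For $c=2^d-1$, the width exponent is therefore $d$ at depth $d$, and only $\log_2d+O(1)$ at depth $d+1$.

## 5 Discussion

Derived length gives the smallest depth at which a nilpotent task can be represented with abelian layers. That depth can be a poor operating point, because one more layer may remove most of the width. At the other extreme, depth below the class requires quadratic width in the worst case, which is the size of a Jacobian.

### 5.1 Future directions

Diagonal gates give no advantage in the exact simulation of nilpotent targets. For approximation, their optimal order at width $O(N^r)$ lies between $a_k^{(r)}$ and $a_{2k}^{(r)}$, and we have not determined it. The exact law for non-diagonalizable restricted layers also remains open.

### 5.2 Related work

**Structured SSMs.** Merrill et al. [10] bound SSM expressivity through circuit complexity. Muca Cirone et al. [11] show that chaining diagonal layers recovers successive levels of the path signature. Shakerinava et al. [12] and Rochau [13] characterize the depth needed to track finite groups, under finite precision and under boundedness and continuity assumptions, respectively. Zubić et al. [14] relate depth, state size and precision for function composition.

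Our closest predecessor is [1], which supplies the logarithmic depth bound and a width upper bound through the full lift. To our knowledge, the partial lift, its matching lower bound and the resulting width exponents are new.

**Geometric control.** Successively factoring a flow goes back to Fer [4], Wei and Norman [5], and Krener [6]. The constructive half of Proposition 3.2 applies this method, also used in [1, Thm. 3.4], to subalgebras that need not be ideals. Crouch [8] realizes finite Volterra series by cascades, and Fliess [9] identifies the minimal dimension of a realization when depth is unconstrained. Filtering vector fields by order of vanishing is classical [7], as are nilpotent approximation [15] and passage to leading monomials.

**Iterative methods.** The case $r=1$ of Theorem 3.7(1) is attained by Picard iteration. Generalized Fibonacci rates occur in root finding with memory [16], and the golden ratio occurs in Moser's inverse-free Newton iteration [17]. These results concern different computational models, and our proofs do not use them.

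## 6 Conclusion

A shallow abelian model needs only finitely many derivatives of the target's flow, and the number it can afford fixes the benefit of each layer. Width $N^r$ supports exactly the classes below $a_k^{(r)}$ in the worst case. These thresholds connect the linear progress of a state-based model to the doubling achieved by the full lift.

## 7 Limitations

We work in continuous time and exact arithmetic. Width counts state coordinates and does not charge for the pointwise maps, which may be expensive in our constructions. Corollary 3.5 is a worst-case statement, and particular targets can be much cheaper. Approximation orders describe short times. We make no claims about learnability and report no experiments.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2

**From a chain to a model.** We use Palais's theorem [3]: a finite-dimensional Lie algebra of vector fields generated by complete fields integrates to a global action of a simply connected Lie group. Take a left action in which $e^{tX}$ acts as the flow of $X$. This convention reverses the sign of the bracket, which does not affect chains. The group is simply connected and nilpotent, so we may use matrix notation. Then

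$$h(t)=\Phi_0(t)\cdot h^\circ,\qquad \dot\Phi_0=X_0\Phi_0,\qquad \Phi_0(0)=I,\qquad X_0=G_{x(t)}.$$

Choose decompositions $K_{\ell-1}=V_\ell\oplus K_\ell$, with projections $\mathrm{pr}_\ell$ onto $V_\ell$. Given $X_{\ell-1}(t)\in K_{\ell-1}$, define

$$\dot z_\ell=\mathrm{pr}_\ell X_{\ell-1},\qquad z_\ell(0)=0,\qquad \Phi_\ell=e^{-z_\ell}\Phi_{\ell-1}.$$

Then $\dot\Phi_\ell=X_\ell\Phi_\ell$, where

$$X_\ell=\sum_{j\ge0}\frac{(-\mathrm{ad}\,z_\ell)^j}{j!}X_{\ell-1}-\sum_{j\ge0}\frac{(-\mathrm{ad}\,z_\ell)^j}{(j+1)!}\dot z_\ell.$$

Both sums are finite. The terms with $j\ge1$ lie in $[K_{\ell-1},K_{\ell-1}]\subseteq K_\ell$. The terms with $j=0$ combine to $X_{\ell-1}-\dot z_\ell\in K_\ell$. Hence $X_\ell\in K_\ell$.

By induction, $X_\ell$ is a polynomial in $z_{\le\ell}$ and $x$. The $z_\ell$ therefore form a stack of integrators of width $\dim\mathfrak g/K_k$. Finally, $X_k(t)\in\mathfrak s$, so $\Phi_k(t)$ fixes $h^\circ$. The output map is

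$$h=e^{z_1}\cdots e^{z_k}\cdot h^\circ.$$

**From a model to a chain.** Let $F_u$ be the model's vector field when $x$ is the $u$-th basis vector, and let $z^\circ$ be its initial state. Let $L$ be the free Lie algebra on $p$ letters. Define $\pi:L\to\mathfrak g$ by $\pi(P)=P(G)$.

Apply basis inputs $u_1,\dots,u_j$ for durations $t_1,\dots,t_j\ge0$. Differentiating the simulation identity once in each duration at zero gives

$$(F_{u_1}\cdots F_{u_j}\varphi)(z^\circ)=(G_{u_1}\cdots G_{u_j}\mathrm{id})(h^\circ).$$

Consequently, for every $P\in L$,

$$d\varphi_{z^\circ}\big(P(F)(z^\circ)\big)=P(G)(h^\circ).\tag{3}$$

Let $H_\ell$ consist of those $P$ for which $P(F)(z^\circ)$ vanishes in layers $1,\dots,\ell$, with $H_0=L$. The first $\ell$ layers form a closed system, so $H_\ell$ is a subalgebra. Also $\dim L/H_k\le W$, and (3) gives $\pi(H_k)\subseteq\mathfrak s$. The spaces $K_\ell=\pi(H_\ell)$ will be a chain of cost at most $W$ once we show

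$$\pi[H_{\ell-1},H_{\ell-1}]\subseteq\pi(H_\ell).\tag{4}$$

Let $\mathfrak a_\ell$ be the finite-dimensional Lie algebra generated by the affine fields of layer $\ell$. The $\ell$-th component of each $P(F)$ is a smooth $\mathfrak a_\ell$-valued function of $z_{<\ell}$. Indeed, the $\ell$-th component of a bracket is the bracket in $\mathfrak a_\ell$, plus derivatives in $z_{<\ell}$ multiplied by components from lower layers.

For elements of $H_{\ell-1}$, these lower components vanish at $z^\circ_{<\ell}$. Evaluating the $\ell$-th component there thus gives a homomorphism

$$\theta:H_{\ell-1}\to\mathfrak a_\ell,\qquad \ker\theta\subseteq H_\ell.$$

If the layer is abelian, we obtain the following inclusion, which implies (4):

$$[H_{\ell-1},H_{\ell-1}]\subseteq H_\ell.\tag{5}$$

If the layer is diagonal, let $B$ be the image of $\theta$. In suitable complex coordinates, its elements have the form

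$$Y=\sum_i\big(\lambda_i(Y)z_i+\beta_i(Y)\big)\partial_i.$$

Elements of $[B,B]$ are translations, supported on the coordinates where $\lambda_i$ is not identically zero on $B$. Choose $Y\in B$ with $\lambda_i(Y)\ne0$ at all these coordinates. Then $\mathrm{ad}\,Y$ is injective on the finite-dimensional space $[B,B]$, so

$$[B,B]=(\mathrm{ad}\,Y)^c[B,B].$$

Every element of $[H_{\ell-1},H_{\ell-1}]$ is therefore congruent, modulo $\ker\theta$, to a sum of brackets of length greater than $c$. Taking $c$ to be the class of the target, $\pi$ annihilates that sum. This proves (4). ∎

### A.2 Proof of Theorem 3.3

Let $\mathfrak g_q$ consist of the fields in $\mathfrak g$ whose derivatives of order below $q$ vanish at $h^\circ$. Then $\mathfrak g_0=\mathfrak g$, $\mathfrak g_1=\mathfrak s$, and

$$[\mathfrak g_q,\mathfrak g_{q'}]\subseteq\mathfrak g_{q+q'-1}\qquad(q+q'\ge1).$$

Counting Taylor coefficients gives $\dim\mathfrak g/\mathfrak g_r\le N+\dots+N^r$.

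Write $a_\ell=a_\ell^{(r)}$. For $0\le q\le r$, define

$$d_\ell(q)=1+\sum_{j=1}^{r-q}a_{\ell-j},\qquad K_\ell=\sum_{q=0}^r\big(\mathfrak g_q\cap\gamma_{d_\ell(q)}\big).$$

Since $d_0(q)=1$ and $d_\ell(q)$ is nondecreasing in $\ell$, the spaces $K_\ell$ decrease from $K_0=\mathfrak g$. Directly from the definitions,

$$d_\ell(0)=a_\ell,\qquad d_\ell(r)=1,\qquad d_{\ell+1}(q)=d_\ell(0)+d_\ell(q+1)\quad(q<r).$$

In particular, every $K_\ell$ contains $\mathfrak g_r$.

The differences $d_\ell(q)-d_\ell(q+1)=a_{\ell-r+q}$ are nonnegative and nondecreasing in $q$. So $d_\ell$ is nonincreasing and concave. For $1\le q+q'\le r$, concavity gives

$$d_\ell(q)+d_\ell(q')\ \ge\ d_\ell(0)+d_\ell(q+q')\ =\ d_{\ell+1}(q+q'-1).\tag{6}$$

Now bracket the $q$-th and $q'$-th summands of $K_\ell$. There are three cases.

- If $q+q'>r$, the result lies in $\mathfrak g_r\subseteq K_{\ell+1}$.
- If $1\le q+q'\le r$, it lies in summand $q+q'-1$ of $K_{\ell+1}$, by (6).
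- If $q=q'=0$, it lies in summand $0$ of $K_{\ell+1}$, because $2d_\ell(0)\ge d_\ell(0)+d_\ell(1)=d_{\ell+1}(0)$.

Hence $[K_\ell,K_\ell]\subseteq K_{\ell+1}$.

Summand $0$ of $K_k$ is $\gamma_{a_k}$, which vanishes since $c<a_k$. The other summands lie in $\mathfrak s$. We have constructed a chain of cost at most $\dim\mathfrak g/\mathfrak g_r$, and Proposition 3.2 applies. ∎

### A.3 Monomial chains

Fix an ordering of the coordinates. A *triangular monomial* is a field $h^\alpha\partial_i$ in which $h^\alpha$ involves only coordinates preceding $i$. The bracket of two triangular monomials is a multiple of a triangular monomial.

**Lemma A.1.** Suppose that $h^\circ=0$ and that $\mathfrak g$ is finite-dimensional and generated by triangular monomials. Every $k$-chain can be replaced by one of the same cost whose spaces are spanned by monomials.

*Proof.* Assign to $h^\alpha\partial_i$ the multidegree $\alpha-e_i\in\mathbb Z^N$. Its only negative entry is the $i$-th, so distinct triangular monomials have distinct multidegrees. Multidegrees add under nonzero brackets.

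Order the multidegrees lexicographically, and replace each $K_\ell$ by the span of the leading monomials of its nonzero elements. This preserves inclusions. By Gaussian elimination it also preserves dimensions. The last space stays in $\mathfrak s$, because $\mathfrak s$ is spanned by the monomials of $\mathfrak g$ with $\alpha\ne0$.

Finally, the bracket of the leading terms of $X$ and $Y$ is either zero or the leading term of $[X,Y]$. The bracket condition is therefore preserved. ∎

The cost of a monomial chain is the number of monomials of $\mathfrak g$ outside $K_k$.

### A.4 Proof of Theorem 3.4

By Proposition 3.2 and Lemma A.1, it suffices to consider a monomial chain. For a tuple $\mathbf i=(i_0,\dots,i_k)\in\{1,\dots,m\}^{k+1}$, put

$$D_\ell=\frac{\partial}{\partial h_{\ell,i_\ell}},\qquad M_\ell=\Big(\prod_{j=1}^{q}h_{\ell-j,\,i_{\ell-j}}\Big)D_\ell,\qquad q=\min(r,\ell).$$

The $M_\ell$ are generators of (2), with $M_0=D_0$, and

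$$D_\ell=[D_{\ell-1},[D_{\ell-2},\dots,[D_{\ell-q},M_\ell]\dots]].\tag{7}$$

We claim that every tuple has an index $\ell$ with $r<\ell\le k$ and $M_\ell\notin K_k$.

Suppose not. Then $M_\ell\in K_{\ell-q}$ for every $\ell$. For $\ell\le r$ this holds because $\ell-q=0$, and for $\ell>r$ it holds by assumption.

We show by induction that $D_\ell\in K_\ell$. The case $\ell=0$ is immediate. In (7), the innermost bracket has both arguments in $K_{\ell-q}$, so it lies in $K_{\ell-q+1}$. By the induction hypothesis, each later bracket advances the index by one as well. After $q$ brackets we reach $K_\ell$.

It follows that $D_k\in K_k\subseteq\mathfrak s$. But $D_k(0)\ne0$, which proves the claim.

If $r\ge k$, there is no index with $r<\ell\le k$, so no chain exists. Otherwise, a generator $M_\ell$ with $\ell>r$ fixes $r+1$ entries of $\mathbf i$, and so occurs for exactly $m^{k-r}$ tuples. Accounting for all $m^{k+1}$ tuples requires at least $m^{r+1}$ such generators outside $K_k$. The $(k+1)m$ constant monomials belong to $\mathfrak g$ by (7), and they also lie outside $K_k$. ∎

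### A.5 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, set $m=\lfloor N/(k+1)\rfloor$, and pad targets with constant coordinates to reach dimension $N$.

If $c\ge2^k$, the target $\mathbf P_{k,k,m}$ has class at most $c$ and admits no simulation. Otherwise, Theorem 3.3 gives the upper bound. For $r=1$, the target $\dot h=x$ has $\mathfrak s=0$ and needs width $N$. For $r\ge2$, minimality of $r$ gives $a_k^{(r-1)}\le c$. Thus $\mathbf P_{k,r-1,m}$ has class at most $c$ and needs width at least $m^r$.

For Corollary 3.6, assign weights recursively by

$$\mathrm{wt}(y_{\ell,j})=1+\mathrm{wt}(y_{\ell,j-1})+\mathrm{wt}(h_{\ell-j}),\qquad \mathrm{wt}(h_\ell)=1+\mathrm{wt}(y_{\ell,q}),$$

with $\mathrm{wt}(y_{\ell,0})=0$. The target is then graded, and by induction

$$\mathrm{wt}(h_\ell)=q+1+\sum_{j=1}^q\mathrm{wt}(h_{\ell-j})\le(r+1)a_\ell^{(r)}.$$

Successively bracketing generators that drive $y_{\ell,1},\dots,y_{\ell,q},h_\ell$ produces each field $M_\ell$ of App. A.4. So the Lie algebra of $\mathbf Q_{k,r,m}$ contains that of $\mathbf P_{k,r,m}$. Intersecting a chain with this subalgebra gives a chain for $\mathbf P_{k,r,m}$ of no greater cost, and App. A.4 applies. ∎

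### A.6 Proof of Theorem 3.7

**Upper bound.** Put $c=a_k^{(r)}-1$. Introduce $\eta_1,\dots,\eta_c\in\mathbb R^N$, initialized at zero, with

$$\dot\eta_j=[\varepsilon^{j-1}]\;G_x(h^\circ+\varepsilon\eta_1+\dots+\varepsilon^c\eta_c).$$

Here $[\varepsilon^{j-1}]$ extracts a Taylor coefficient at $\varepsilon=0$. With $\mathrm{wt}(\eta_j)=j$, this is a graded target of dimension $cN$ and class at most $c$. Theorem 3.3 simulates it at depth $k$ and width $O_{k,r}(N^r)$.

Use the output $\hat h=h^\circ+\sum_j\eta_j$. For bounded inputs, induction gives $\eta_j(t)=O(t^j)$. The sum $\sum_j\dot\eta_j$ consists of exactly the terms of weight below $c$ in the Taylor expansion of $G_x(\hat h)$. Hence

$$\frac{d\hat h}{dt}=G_x(\hat h)+O(t^c).$$

Grönwall's inequality gives $\hat h(t)-h(t)=O(t^{c+1})$.

**Lower bound.** Now put $c=a_k^{(r)}$. Suppose that an abelian model of width $W$ approximates $\mathbf P_{k,r,m}$ to order $c+1$. Define $L$, $\pi$ and $H_\ell$ as in App. A.1. Inclusion (5) concerns only the model, so it still holds.

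For fixed basis inputs, the output error is a smooth function of the durations $t_1,\dots,t_j$. It is $O((t_1+\dots+t_j)^{c+1})$ on the positive orthant, so its Taylor polynomial of degree $c$ vanishes. Thus (3) holds for all $P$ in the space $L_{\le c}$ of Lie polynomials of degree at most $c$.

Let $\bar H_\ell$ be the span of the highest-degree homogeneous parts of elements of $H_\ell$. Set $K_\ell=\pi(\bar H_\ell)$. These spaces decrease from $\mathfrak g$, and we check that they form a chain of cost at most $W$.

*Brackets.* The bracket of two highest-degree parts is zero or the highest-degree part of the bracket. So (5) gives $[K_{\ell-1},K_{\ell-1}]\subseteq K_\ell$.

*Last space.* Let $P=P_1+\dots+P_d\in H_k$, with $P_j$ homogeneous of degree $j$ and $P_d\ne0$. If $d>c$, then $\pi(P_d)=0$. If $d\le c$, then (3) gives $\sum_jP_j(G)(0)=0$. The summands are supported on coordinates of different weights, so $P_d(G)(0)=0$. In both cases $\pi(P_d)\in\mathfrak s$.

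*Cost.* The spaces $\bar H_k\cap L_{\le c}$ and $H_k\cap L_{\le c}$ have equal dimension, and the latter has codimension at most $W$ in $L_{\le c}$. Since $\pi(L_{\le c})=\mathfrak g$, we get $\dim\mathfrak g/K_k\le W$.

The bound on chains in App. A.4 finishes the proof. ∎

### A.7 Proof of Corollary 3.8

Consider a restricted layer $\dot z=\mathbf Az+\mathbf b$ of width $w$. Replace it by two integrator layers:

$$\dot\zeta=\mathbf A,\quad \zeta(0)=0,\qquad \dot\eta=e^{-\zeta}\mathbf b,\quad \eta(0)=z(0).$$

The values of $\mathbf A$ commute, so $z=e^\zeta\eta$. The variable $\zeta$ lies in the span of those values. This span has dimension at most $w^2$, and at most $w$ for a diagonal layer.

A $k$-layer model of width $W$ thus becomes a $2k$-layer abelian model of width at most $W^2+W$, or $2W$ in the diagonal case. Apply Theorem 3.7(2) at depth $2k$, with parameter $2r$ or $r$ respectively, and let $m\to\infty$. ∎

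### A.8 Proof of Theorem 3.9

Put $h_0=1$ and $E_{ij}=h_j\partial_i$ for $0\le j<i\le n$. These fields form a basis of $\mathfrak g$. Up to antisymmetry, their only nonzero brackets are

$$[E_{vj},E_{iv}]=E_{ij}\qquad(j<v<i).$$

The subalgebra $\mathfrak s$ is spanned by the $E_{ij}$ with $j\ge1$.

**Lower bound.** By Lemma A.1, take a monomial chain. Splitting intervals in half shows inductively that $E_{ij}\in K_\ell$ whenever $i-j\ge2^\ell$.

Let $I_\ell=\{i:E_{i0}\in K_{\ell-1}\setminus K_\ell\}$ and $n_\ell=|I_\ell|$. These sets partition $\{1,\dots,n\}$.

Suppose that $j<i$ both belong to $I_\ell$. Then $E_{ij}\notin K_{\ell-1}$, since otherwise $E_{i0}=[E_{j0},E_{ij}]$ would lie in $K_\ell$. Hence $i-j<2^{\ell-1}$, which gives $n_\ell\le2^{\ell-1}$. Moreover, $I_\ell$ accounts for $n_\ell+\binom{n_\ell}2$ monomials outside $K_k$, and different sets account for different monomials.

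**Upper bound.** Given admissible $n_\ell$, divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_k$ of these sizes. Define

$$\lambda(i,j)=\begin{cases}\ell&\text{if }j=0\text{ and }i\in I_\ell,\\ \lfloor\log_2(i-j)\rfloor+1&\text{if }i\text{ and }j\text{ lie in one block},\\ \infty&\text{otherwise,}\end{cases}$$

and let $K_\ell=\mathrm{span}\{E_{ij}:\lambda(i,j)>\ell\}$. For the bracket condition, it suffices to check that

$$\min\{\lambda(i,v),\lambda(v,j)\}<\lambda(i,j)$$

whenever $j<v<i$ and $\lambda(i,j)$ is finite.

If $j\ge1$, all three indices lie in one block, and one of the two gaps is at most $(i-j)/2$.

If $j=0$ and $i\in I_\ell$, there are two cases. When $v$ lies in an earlier block, $\lambda(v,0)<\ell$. When $v\in I_\ell$, we have $i-v<2^{\ell-1}$, so $\lambda(i,v)<\ell$.

All finite values of $\lambda$ are at most $k$. Hence $K_k\subseteq\mathfrak s$, and the cost is $\sum_\ell n_\ell(n_\ell+1)/2$. Proposition 3.2 converts both bounds into statements about width. ∎
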